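# Vertex Complexity of State-Dependent Representations: Bounds for Model-Based and Data-Driven Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of polytope vertices needed to certify a region of attraction (ROA) by linear matrix inequalities (LMIs), when the state-dependent representation, the polytope and the gain are all free.

We first consider the Euler discretization, with step $h\le1$, of $\dot x=-x+q(x)+B_0u$. Here $q$ is a normalized Gaussian quadratic map, the dimension $n$ is large, and the number of inputs is at most a small multiple of $n$. With high probability, the least number of vertices with which a common quadratic Lyapunov function certifies a ball of radius $r\le1/4$ lies between $cn\,e^{cnhr^2}$ and $Cn\,e^{Cnhr^2}$, for absolute constants $c,C$. The upper bound comes from a converse theorem for continuous state-dependent closed loops with a contracting quadratic Lyapunov function. We determine the worst-case exponential rate in that theorem exactly.

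We then give a linear plant, a quadratic library and a data set for which enclosing the library separately from the unknown coefficients takes at least $c\,e^{cnr^2}$ vertices, for every linear gain and every $h\le1$. Yet for $h\le1/n$, one polytope with $O(n)$ vertices certifies all data-consistent systems. Finally, an explicit quadratic system has a quartic sum-of-squares certificate but, for fixed $h$ and $r$, no vertex certificate of polynomial size.

## I. Introduction

A standard way to bring convex optimization to a nonlinear system is to write it as $x^+=A(x)x+B(x)u$, enclose the matrices in a polytope, and impose an LMI at each vertex [2]. Li, Huang and Zhao [1] develop this approach for both known models and noisy data. They bound the matrices, or a library of basis functions, entry by entry over a ball, and they treat the unknown coefficients by Petersen's lemma [3]. Their method scales better than a sum-of-squares (SOS) baseline on their benchmark, but the number of vertices can be exponential. They propose exploiting correlations among the entries to reduce it. This paper studies how much any such reduction can achieve.

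*Related Work:*

State-dependent representations are not unique [4], [5], and this freedom has been used to improve performance [6]. Principal component methods reduce the scheduling dimension [7], [8]. For interval matrices, a smaller but still exponential set of vertices suffices [9]. Polytopic ROA conditions for quadratic systems appear in [10], and their exponential size motivates the vertex-free conditions of [11]. These works concern particular constructions. We know of no earlier exponential lower bound that holds for all representations and all polytopes.

Approximating a Euclidean ball within a constant factor takes exponentially many vertices [12], [13]. This does not settle the question, because once the representation is free, the polytope need not contain any prescribed ball of matrices. Indeed, we show that the obstruction disappears under fast sampling.

We borrow invariant norms from [15] and the use of $\varepsilon$-nets for polytope approximation from Naszódi [14]. The planar set in Section II-C is the scaled relative graph [16], taken relative to the origin.

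*Contributions:*

The main results are as follows.

- For normalized quadratic plants, we prove a lower bound that is independent of the representation (Theorem 1). For Gaussian quadratic terms with linear part $-x$, it is matched up to constants, including those in the exponent (Theorem 3). The governing quantity is $nhr^2$.
- Every continuous state-dependent closed loop with a contracting quadratic Lyapunov function satisfies the vertex LMIs of [1] for a suitable representation and polytope (Theorem 2). With constant $B$ and a sufficiently small Euler step, $O(n)$ vertices suffice (Corollary 1). The worst-case exponential rate is found exactly (Theorem 4).
- In an explicit data-driven example, fast sampling does not help if the library and the coefficients are enclosed separately (Theorem 5).
- An explicit example separates vertex certificates from quartic SOS certificates (Theorem 6).

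*Notations and Definition:*

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We write $|x|_P=(x^\top Px)^{1/2}$ and $\mathcal B_r=\{x\in\mathbb R^n:|x|\le r\}$, with $n\ge3$ throughout. The $j$-th largest eigenvalue is $\lambda_j(\cdot)$, and $[t]_+=\max(t,0)$. The symbols $c,C,n_0$ denote positive absolute constants that may change between occurrences.

Matrices $G_1,\dots,G_N$ form a *vertex certificate* for a map $f$ on $\mathcal B_r$ if they are all nonexpansive in some common norm and
$$f(x)\in\operatorname{conv}\{G_1x,\dots,G_Nx\}\qquad\forall x\in\mathcal B_r. \tag{1}$$
The certificate is *quadratic* if the norm is $|\cdot|_P$ for some $P\succ0$. A common norm exists whenever the products of the $G_i$ are uniformly bounded [15]. Vertex certificates therefore cover every Lyapunov function that proves stability of the $G_i$ under arbitrary switching.

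## II. Model-Based Vertex Complexity

### A. Problem Formulation

Consider $x^+=A(x)x+B(x)u$ with $u\in\mathbb R^m$ and $A,B$ continuous on $\mathcal B_r$. Suppose a polytope with vertices $[A_i\ B_i]$ contains $[A(x)\ B(x)]$ on $\mathcal B_r$. The design of [1, Thm. 1] seeks $\Gamma\succ0$, $\epsilon>0$ and $Y$ with
$$\begin{bmatrix}-\Gamma& A_i\Gamma+B_iY\\ \ast&-\Gamma+\epsilon I\end{bmatrix}\preceq0,\qquad i=1,\dots,N. \tag{2}$$
For $K=Y\Gamma^{-1}$ and $P=\Gamma^{-1}$, the matrices $A_i+B_iK$ then form a quadratic vertex certificate for the closed loop. The certified ROA lies in $\mathcal B_r$, and it equals $\mathcal B_r$ when $\Gamma$ is a multiple of $I$. The data-driven and saturated designs of [1] also yield such a certificate for the true unsaturated closed loop, with no more vertices than they use.

**Problem 1.** Find the least $N$ for which (2) is feasible, over all continuous representations of the plant and all enclosing polytopes.

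### B. Lower Bound for Quadratic Systems

Consider
$$x^+=x+h\big(A_0x+q(x)+B_0u\big),\qquad 0<h\le1. \tag{3}$$

**Assumption 1.** The map $q$ is homogeneous quadratic, $|q(x)|\le|x|^2$, and $\|A_0\|\le1$.

Define the symmetric matrix $T(y)$ by $x^\top T(y)x=y^\top q(x)$, so that $\|T(y)\|\le|y|$. Let
$$\nu:=\min_{|y|=1}\ \max_{\pm,\ j}\ j\,[\lambda_j(\pm T(y))]_+^2 .$$
Thus $\nu$ is large when every output direction sees a quadratic form of high effective rank.

At a minimizing $y$, the squared eigenvalues of each sign sum to at most $\sum_{j\le n}\min(1,\nu/j)\le\nu(1+\ln(n/\nu))$. Hence, whenever the right-hand side below is positive, so is $\nu$, and
$$\nu\big(1+\ln(n/\nu)\big)\ge\tfrac12\min_{|y|=1}\|T(y)\|_F^2. \tag{4}$$
The left-hand side is increasing in $\nu\in(0,n]$.

We use two classical covering bounds, derived in Appendix A.

**Lemma 1.** Let $d\ge2$ and $0<\tau<1$. Suppose nonzero vectors $v_1,\dots,v_N\in\mathbb R^d$ are such that every unit $z$ satisfies $v_i^\top z\ge\tau|v_i|$ for some $i$. Then
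$$N\ge(1-\tau^2)^{-(d-1)/2}\qquad\text{and}\qquad N\ge\tfrac d2\,e^{cd\tau^2}.$$

**Theorem 1.** Under Assumption 1, let $0<r\le1$. Suppose a closed loop of (3) has an $N$-vertex certificate on $\mathcal B_r$.

(i) If the certificate is quadratic, then for any state feedback, linear or not,
$$\ln N\ge(\nu-m-3)\,hr^2/8 .$$

(ii) If $u=Kx$, then for any norm, $\ln N\ge(\nu-3)h^2r^2/8$. If also $\|A_0+B_0K\|\le1$, then $\ln N\ge(\nu-3)hr^2/8$.

*Proof.* We test (1) along an output direction in which the unit ball of the norm is thin. Nonexpansiveness then forces the vertices to generate a spherical covering, and Lemma 1 applies. Appendix B gives the details. ∎

### C. Representations with Few Vertices

The construction uses one family of skew-symmetric matrices that works at every state.

**Lemma 2.** For $0<\tau<1$, there are skew-symmetric $n\times n$ matrices $J_1,\dots,J_L$ with $\|J_i\|\le1$ such that, for every unit $e$,
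$$\operatorname{conv}\{J_ie\}_{i\le L}\supseteq\{v\perp e:|v|\le\tau\}.$$
Their number $L=L(n,\tau)$ is at most $C_\tau n^{5/2}(1-\tau^2)^{-n/2}$, where $C_\tau$ depends only on $\tau$. If $\tau^2\le1/2$, it is also at most $Cn\,e^{3n\tau^2}$.

*Proof.* The matrices have order $n^2$ entries, but the tests $z^\top Je>\tau$ have Vapnik–Chervonenkis (VC) dimension $O(n)$. The $\varepsilon$-net theorem then gives the family. Appendix C gives the details. ∎

Fix $K$ and $P\succ0$, and let $f(x)=(A(x)+B(x)K)x$. For $x\ne0$, write
$$f(x)=a(x)x+v(x),\qquad x^\top Pv(x)=0,\qquad b(x):=|v(x)|_P/|x|_P .$$
Then $|f(x)|_P^2=(a(x)^2+b(x)^2)|x|_P^2$. Let $\Omega(f,P)$ be the closure of the set of pairs $(a(x),b(x))$ over $\mathcal B_r\setminus\{0\}$.

**Theorem 2.** Let $0<\tau<1$, and let $\Delta=\operatorname{conv}\{(a_j,\pm b_j):j\le M\}$, where $b_j\ge0$ and $a_j^2+b_j^2/\tau^2<1$. Suppose $\Omega(f,P)\subset\operatorname{int}\Delta$.

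(i) There are $ML(n,\tau)$ matrices, depending only on $P$, $\tau$ and the $(a_j,b_j)$, that form a quadratic vertex certificate for $f$.

(ii) There is a continuous $\tilde A$ with $\tilde A(x)x=A(x)x$ on $\mathcal B_r$, and a polytope containing $[\tilde A(x)\ B(x)]$, for which (2) holds with $\Gamma=P^{-1}$ and $Y=K\Gamma$. The polytope has at most $ML(n,\tau)+nm+1$ vertices. If $B$ is constant, the term $nm$ can be dropped.

*Proof.* In coordinates where $P=I$, use the matrices $a_jI+(b_j/\tau)J_i$. Maximum-entropy weights, blended with the linearization near the origin, give a continuous representation. Appendix D gives the details. ∎

Suitable $\tau$ and $\Delta$ exist whenever $|f(x)|_P\le\rho|x|_P$ on $\mathcal B_r$ for some $\rho<1$. For sampled systems, a rectangle suffices.

**Corollary 1.** Suppose $f(x)=x+h(-\gamma(x)x+p(x))$, where
$$0<\alpha\le\gamma(x)\le\beta,\qquad x^\top Pp(x)=0,\qquad |p(x)|_P\le\omega|x|_P,\qquad\omega>0 .$$
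If $h(\alpha+\beta)\le2$ and $12h\omega^2\le\alpha$, then Theorem 2 applies with
$$ML(n,\tau)\le Cn\exp(18nh\omega^2/\alpha).$$

*Proof.* We have $|a(x)|\le1-h\alpha$, $b(x)\le h\omega$ and $h\alpha\le1$. Take $a_{1,2}=\pm(1-h\alpha/2)$, $b_{1,2}=2h\omega$ and $\tau^2=6h\omega^2/\alpha\le1/2$. Then $a_j^2+b_j^2/\tau^2\le1-\frac34h\alpha+\frac23h\alpha<1$. Apply Lemma 2. ∎

If moreover $h\le\alpha/(n\omega^2)$ and $B$ is constant, $O(n)$ vertices suffice, however many nonlinear terms the plant contains.

### D. Tightness of the Bounds

The two bounds meet for random quadratic terms. Let
$$q_l(x)=\frac1{4\sqrt n}\sum_{j,k=1}^n g_{ljk}x_jx_k, \tag{5}$$
where the $g_{ljk}$ are independent standard Gaussian variables.

**Theorem 3.** Let $n\ge n_0$, $m\le n/2048$ and $A_0=-I$. With probability at least $1-3e^{-n/2}$, the following holds for all $B_0$, $0<h\le1$ and $0<r\le1/4$. The open unit ball is an ROA of (3), (5) for $u=0$, and the optimal value $N^\star$ of Problem 1 satisfies
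$$cn\,e^{cnhr^2}\le N^\star\le Cn\,e^{24nhr^2}.$$
The upper bound is achieved with $\Gamma=I$, so it certifies all of $\mathcal B_r$.

*Proof.* With the stated probability, Assumption 1 holds and $\nu\ge n/1024$. The covering behind Theorem 1 gives the lower bound, and Corollary 1 gives the upper bound. Appendix E gives the details. ∎

For fixed $h$, polynomially many vertices therefore certify only a radius $O(\sqrt{\ln n/n})$ for these plants, however the correlations are exploited.

For general continuous nonlinearities, the worst-case exponent can be found exactly. Let $\Omega$ be a nonempty compact subset of $\{(a,b):a^2+b^2<1,\ b\ge0\}$ that contains $\{a\}\times[0,b]$ whenever it contains $(a,b)$. Consider all maps $f(x)=F(x)x$ with $F$ continuous on $\mathcal B_r$ and $\Omega(f,P)\subseteq\Omega$ for some $P$. Let $N_n(\Omega)$ be the least $N$ such that each of them has a quadratic certificate with at most $N$ vertices.

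**Theorem 4.** For every such $\Omega$,
$$\lim_{n\to\infty}\frac{\ln N_n(\Omega)}{n}=\max_{(a,b)\in\Omega}\ \frac12\ln\frac{1-a^2}{1-a^2-b^2}.$$
The limit is unchanged if certificates in arbitrary norms are admitted.

*Proof.* Theorem 2 gives the upper bound. For the lower bound, we use a system that rotates in every direction along each ray. Appendix F gives the details. ∎

For example, if only a contraction factor $\rho<1$ is known, the worst-case count is $(1-\rho^2)^{-n/2+o(n)}$.

## III. Data-Driven Vertex Complexity

### A. Problem Formulation

In the data-driven design of [1], the plant is $x^+=Z\phi(x,u)$. The library $\phi(x,u)=Q(x)\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]$ is known and $Z$ is not. A polytope encloses $Q(x)$, while the data confine $Z$ to a set $\mathcal C$.

For a feedback $\kappa$, call $\Phi_1,\dots,\Phi_N$ a *library certificate* if
$$\phi(x,\kappa(x))\in\operatorname{conv}\{\Phi_ix\}_{i\le N}\qquad\forall x\in\mathcal B_r$$
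and all matrices $Z\Phi_i$ with $Z\in\mathcal C$ are nonexpansive in one norm. By the proof of [1, Lem. 5], the data-driven LMIs at vertices $Q_i$ give a quadratic library certificate with $\Phi_i=Q_i\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$.

**Problem 2.** Decide whether fast sampling also guarantees small library certificates.

### B. A Lower Bound for Every Sampling Period

Take the linear plant $x^+=(1-h)x+hB_0u=Z_\star\phi(x,u)$ and the library
$$\phi(x,u)=(x,\psi(x),u),\qquad\psi(x)=(x_jx_k)_{j<k}.$$
Up to ordering, this is the library of [1] with $\xi_{A_j}(x)=(1,x_{j+1},\dots,x_n)$ and $\xi_{B_j}=1$.

Perform one-step experiments from $(x,u)=(\pm e_j\pm e_k,0)$, for all $j<k$ and all four signs, and from $(0,e_l)$ for $l\le m$. Here $e_j$ are the coordinate vectors. The realized noise $D$ is zero, but the designer knows only that $DD^\top\preceq8h^2I$. Sign symmetry makes the Gram matrix of the regressors diagonal:
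$$\mathbf A=\operatorname{blkdiag}\big(4(n-1)I,\ 4I,\ I\big).$$
Consistency with the data means $(Z-Z_\star)\mathbf A(Z-Z_\star)^\top\preceq8h^2I$, that is,
$$\mathcal C=\{Z_\star+\sqrt8\,h\,\Upsilon\mathbf A^{-1/2}:\|\Upsilon\|\le1\}. \tag{6}$$

A library certificate may contain very large matrices that receive small weights. We therefore need an estimate that assumes no bound on the matrices.

**Lemma 3.** Let $\zeta,\zeta'$ be independent standard Gaussian vectors on orthogonal subspaces of $\mathbb R^n$, and let $x=\zeta+\zeta'$. For every linear map $H:\mathbb R^n\to\mathbb R^{n\times n}$ and every integer $p\ge1$,
$$\Pr\big[\zeta^\top H(x)\zeta'>10\sqrt p\,|x|\,\|H(x)\|_F\big]\le6e^{-p}.$$

*Proof.* Treat the leading $16p$ singular directions of $H$ separately from the rest. Appendix G gives the details. ∎

**Theorem 5.** Let $n\ge n_0$, $m\le n/4$, $0<h\le1$ and $0<r\le1/4$. For the data above and any $B_0$, the following hold.

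(i) Every library certificate whose feedback is linear or whose norm is quadratic has $N\ge c\,e^{cnr^2}$.

(ii) There is a polytope with at most $Cn\,e^{12nr^2}$ vertices that encloses $Q(x)$ on $\mathcal B_r$ and for which the LMIs of [1, Thm. 4] are feasible and certify $\mathcal B_r$.

(iii) If $h\le1/n$, one list of at most $Cn$ matrices is a quadratic vertex certificate on $\mathcal B_r$ for all maps $x\mapsto Z\phi(x,0)$ with $Z\in\mathcal C$.

*Proof.* Robustness over (6) bounds the weighted mean length of the vectors that enclose $\psi(x)$, and $h$ cancels from this bound. Lemma 3 shows that a short list of such vectors is nearly orthogonal to a block of $\psi(x)$ at some state. This gives (i). Parts (ii) and (iii) follow from Lemma 2 and Corollary 1. Appendix H gives the details. ∎

Parts (i) and (iii) concern the same set of plants. Under fast sampling, the exponential cost in this example is thus caused by enclosing the library before multiplying by the coefficients.

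## IV. Comparative Study

The scalability benchmark of [1] uses $\xi_{A_j}(x)=(1,x_j^2)$. On $\mathcal B_r$, the vector $(x_1^2,\dots,x_n^2)$ lies in $\operatorname{conv}\{0,r^2e_1,\dots,r^2e_n\}$. Hence $n+1$ of the $2^n$ box vertices suffice there, and correlations do remove the exponential cost.

The comparison with SOS is reversed for the following system. Let $n=k^2$, identify $\mathbb R^n$ with $\mathbb R^{k\times k}$ under the Frobenius norm, and consider
$$X^+=X+h(-X+X^2),\qquad0<h\le1. \tag{7}$$

**Theorem 6.** The largest open ball about the origin that is an ROA of (7) has radius one. For each $0<r<1$, a quartic SOS identity certifies $\mathcal B_r$, whereas every vertex certificate on $\mathcal B_r$, in any norm, satisfies
$$\ln N\ge\Big(\frac{\sqrt n}{4+4\ln n}-3\Big)\frac{hr^2}{8}.$$

*Proof.* Expansion gives
$$\begin{aligned}&\big(1-h(1-r^2)\big)|X|^2-|X^+|^2-h|X|^2(r^2-|X|^2)\\&\qquad=h(1-h)|X-X^2|^2+h\big(|X|^4-|X^2|^2\big).\end{aligned}$$
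The last term is SOS, by Lagrange's identity applied to each row–column pair of $X$. This certifies $\mathcal B_r$. A rank-one orthogonal projection is an equilibrium of norm one, so the radius cannot exceed one.

For $|Y|=1$, the bilinear form $\langle Y,XX'\rangle$ takes the value $\delta_{bc}Y_{ad}$ on the matrix units $(E_{ab},E_{cd})$. Its symmetric part therefore satisfies
$$\|T(Y)\|_F^2=\tfrac12\big(k+(\operatorname{tr}Y)^2\big)\ge\sqrt n/2 .$$
Put $\nu_0=\sqrt n/(4+4\ln n)$. If $\nu_0<1$, the claim is trivial. Otherwise (4) gives $\nu\ge\nu_0$, and Theorem 1(ii) applies with $K=0$. ∎

## V. Conclusion

For Gaussian quadratic terms and a fixed sampling period, no representation or polytope avoids exponentially many vertex LMIs on a ball of fixed radius. Fast sampling removes this obstruction when the closed loop is enclosed directly. It need not do so when a library and its uncertain coefficients are enclosed separately.

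The results have three limitations. The constants are not optimized, so the lower bounds in Theorems 3, 5 and 6 are informative only in very high dimension. Theorem 2 uses $P$ and $K$ to build its polytope, so it is a converse theorem and not a synthesis algorithm. Finally, the bounds count vertices. They do not apply to vertex-free conditions such as [11], or to tests that exploit restrictions on the switching between vertices.

## References

[1] L. Li, R. Huang, and L. Zhao, "Stabilization of nonlinear systems with state-dependent representation: From model-based to direct data-driven control," arXiv:2510.16451, 2025.

[2] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[3] A. Bisoffi, C. De Persis, and P. Tesi, "Data-driven control via Petersen's lemma," *Automatica*, vol. 145, 2022.

[4] T. Çimen, "Systematic and effective design of nonlinear feedback controllers via the state-dependent Riccati equation (SDRE) method," *Annu. Rev. Control*, vol. 34, 2010.

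[5] M. Schoukens and R. Tóth, "Linear parameter varying representation of a class of MIMO nonlinear systems," arXiv:1809.05011, 2018.

[6] R. Robles, A. Sala, and M. Bernal, "Performance-oriented quasi-LPV modeling of nonlinear systems," *Int. J. Robust Nonlinear Control*, vol. 29, 2019.

[7] A. Kwiatkowski and H. Werner, "PCA-based parameter set mappings for LPV models with fewer parameters and less overbounding," *IEEE Trans. Control Syst. Technol.*, vol. 16, 2008.

[8] A. Sadeghzadeh, B. Sharif, and R. Tóth, "Affine linear parameter-varying embedding of nonlinear models with improved accuracy and minimal overbounding," arXiv:2010.01500, 2020.

[9] T. Alamo, R. Tempo, D. R. Ramírez, and E. F. Camacho, "A new vertex result for robustness problems with interval matrix uncertainty," *Syst. Control Lett.*, vol. 57, 2008.

[10] F. Amato, C. Cosentino, and A. Merola, "On the region of attraction of nonlinear quadratic systems," *Automatica*, vol. 43, 2007.

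[11] A. Enayati Kafshgarkolaei and M. S. Hemati, "Local stability and stabilization of quadratic-bilinear systems using Petersen's lemma," arXiv:2503.21040, 2025.

[12] I. Bárány and Z. Füredi, "Approximation of the sphere by polytopes having few vertices," *Proc. Amer. Math. Soc.*, vol. 102, 1988.

[13] B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Invent. Math.*, vol. 94, 1988.

[14] M. Naszódi, "Approximating a convex body by a polytope using the epsilon-net theorem," arXiv:1705.07754, 2017.

[15] G.-C. Rota and W. G. Strang, "A note on the joint spectral radius," *Indag. Math.*, vol. 22, 1960.

[16] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

[17] J. Komlós, J. Pach, and G. Woeginger, "Almost tight bounds for ε-nets," *Discrete Comput. Geom.*, vol. 7, 1992.

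[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[19] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*. Cambridge Univ. Press, 2012.

[20] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

## Appendix: Proofs of the Theoretical Results

### A. Cap Estimates and Proof of Lemma 1

Let $s$ be the first coordinate of a uniform unit vector in $\mathbb R^d$, and put $\sigma_d(\tau)=\Pr[s>\tau]$. Its density is proportional to $(1-t^2)^{(d-3)/2}$. Substituting $t=t(s):=\sqrt{\tau^2+(1-\tau^2)s^2}$ in the integral for $\sigma_d$ gives
$$\sigma_d(\tau)=(1-\tau^2)^{(d-1)/2}\ \mathbb E\big[[s]_+/t(s)\big].$$
For $s>0$ we have $s\le t(s)\le s+\tau$. Since $\mathbb Es^2=1/d$ and $\mathbb Es^4\le3/d^2$, the Paley–Zygmund inequality and symmetry give $\Pr[s\ge1/(2\sqrt d)]\ge3/32$. Therefore
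$$\frac{3}{32(1+2\tau\sqrt d)}\le\frac{\sigma_d(\tau)}{(1-\tau^2)^{(d-1)/2}}\le\frac12. \tag{8}$$

The hypothesis of Lemma 1 says that $N$ caps cover the sphere. Hence $N\sigma_d(\tau)\ge1$, which proves the first bound.

It also says that $\operatorname{conv}\{v_i/|v_i|\}$ contains the ball of radius $\tau$, so $N>d$. By [12], [13], the convex hull of $N>d$ points of the unit ball has relative volume at most $(C\ln(1+N/d)/d)^{d/2}$. Thus $d\tau^2\le C\ln(2N/d)$, which proves the second bound. ∎

### B. Proof of Theorem 1

*Step 1: the output direction.* In case (i), we may assume $\nu>m+3$, so $m<n$. Scale $P$ so that $\lambda_{m+1}(P)=1$. The span of the leading $m+1$ eigenvectors contains a unit $y$ with $B_0^\top y=0$. Put $w=P^{-1}y$, so $|w|\le1$.

Let $E_0$ be the span of the last $n-m$ eigenvectors. Then $|z|_P\le|z|$ on $E_0$. Since $G_i^\top PG_i\preceq P$ is equivalent to $G_iP^{-1}G_i^\top\preceq P^{-1}$,
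$$|G_i^\top y|_{P^{-1}}\le|y|_{P^{-1}}\qquad\forall i. \tag{9}$$

In case (ii), absorb $B_0K$ into $A_0$, set $m=0$, and assume $\nu>3$. The unit ball of the dual norm is invariant under all $G_i^\top$. Rescaling a point of maximal Euclidean length in it gives a unit $y$ with $|G_i^\top y|\le1$ for all $i$. Thus (9) holds with $P=I$, and we take $w=y$ and $E_0=\mathbb R^n$.

*Step 2: the test subspace.* Change the signs of $y$ and $w$ if necessary. By the definition of $\nu$, there are $s\in(0,1]$ and a $j$-dimensional subspace $E_+$ such that $js^2\ge\nu$ and $z^\top T(y)z\ge s|z|^2$ on $E_+$. Define
$$E=E_0\cap E_+\cap\{A_0^\top y,\ T(y)w\}^\perp,\qquad d=\dim E\ge j-m-2\ge2 .$$
Let $g_i=(G_i-I)^\top y$, and let $v_i$ be its orthogonal projection onto $E$. For unit $z\in E$ we have $g_i^\top z\le|g_i|_{P^{-1}}|z|_P\le|g_i|_{P^{-1}}$, so $|v_i|\le|g_i|_{P^{-1}}$. Expanding (9) gives
$$g_i^\top w\le-\tfrac12|g_i|_{P^{-1}}^2\le-\tfrac12|v_i|^2. \tag{10}$$

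*Step 3: the covering.* Suppose $\|A_0\|\le1$, and let $f$ be the closed-loop map. For a unit $z\in E$, put
$$t=rs/4,\qquad\xi=z+tw,\qquad x=r\xi/|\xi| .$$
Then $3/4\le|\xi|\le5/4$, $\ y^\top A_0\xi\ge-t$, and $\xi^\top T(y)\xi\ge s-t^2\ge15s/16$. The input does not affect $y^\top f(x)$, so
$$\frac{|\xi|}{r}\,y^\top(f(x)-x)=h\Big(y^\top A_0\xi+\frac{r\,\xi^\top T(y)\xi}{|\xi|}\Big)\ge h\Big(-t+\frac{3rs}4\Big)=2ht .$$
By (1), the left-hand side is a convex combination of the numbers $g_i^\top\xi$. For some $i$, (10) therefore yields
$$v_i^\top z\ge t\big(2h+\tfrac12|v_i|^2\big)\ge2t\sqrt h\,|v_i| .$$
The first inequality shows that $v_i\ne0$. The nonzero $v_i$ thus satisfy Lemma 1 in $E$ with
$$\tau=rs\sqrt h/2. \tag{11}$$
Consequently,
$$\ln N\ge(d-1)\tau^2/2\ge(j-m-3)s^2hr^2/8\ge(\nu-m-3)hr^2/8 .$$

For an unrestricted gain in case (ii), repeat Step 3 with $t=0$. The term containing $A_0$ vanishes, so $v_i^\top z\ge hrs$ for some $i$. Since $|v_i|\le2$, Lemma 1 applies with $\tau=hrs/2$. This gives the remaining bound. ∎

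### C. Proof of Lemma 2

We use two published results.

- *The $\varepsilon$-net theorem* [17]. In a probability space, let a family of sets have VC dimension at most $D$, and let each set have measure at least $\varepsilon<1/e$. Then at most $CD\varepsilon^{-1}\ln(1/\varepsilon)$ points suffice to meet every set.
- *Warren's bound* [18]. If $k\ge v$, then $k$ real polynomials of degree at most two in $v$ variables have at most $(8ek/v)^v$ strict sign patterns.

Let $n'=2\lceil n/2\rceil$. Put $J=UJ_0U^\top$, where $J_0$ is a fixed orthogonal skew-symmetric $n'\times n'$ matrix and $U$ is Haar orthogonal. For a unit $x$, the vector $Jx$ is uniform on the unit sphere of $x^\perp$. By (8), for every orthonormal pair $(x,z)$, the set $\{J:z^\top Jx>\tau\}$ has measure at least
$$\varepsilon:=\frac{3(1-\tau^2)^{n/2}}{32(1+2\tau\sqrt n)} .$$

Suppose these sets shatter $k$ matrices. The corresponding polynomials $z^\top Jx-\tau$, in the $v=2n'$ variables $(x,z)$, then realize $2^k$ strict sign patterns, because shrinking $z$ slightly removes equalities. For $k=8v$ this contradicts Warren's bound, since $64e<2^8$. The VC dimension is thus below $16n'$.

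We obtain $L\le Cn\varepsilon^{-1}\ln(1/\varepsilon)$ matrices with $\max_iz^\top J_ix>\tau$ for all orthonormal pairs. If $n$ is odd, delete their last row and column. This preserves skew-symmetry, the norm bound, and the inequalities for $x,z\in\mathbb R^n$. Separation in $x^\perp$ gives the required inclusion.

The first bound on $L$ is immediate. If $\tau^2\le1/2$, then $(1-\tau^2)^{-1}\le e^{2\tau^2}$ and $(1+2\tau\sqrt n)^2\le5e^{n\tau^2}$. Hence $\varepsilon^{-1}\ln(1/\varepsilon)\le\varepsilon^{-2}\le Ce^{3n\tau^2}$. ∎

### D. Proof of Theorem 2

Use coordinates in which $P=I$. The domain becomes a compact ellipsoid about the origin. Let
$$G_{ij}=a_jI+(b_j/\tau)J_i .$$
Skew-symmetry gives $\|G_{ij}\|^2\le a_j^2+b_j^2/\tau^2<1$.

For a unit $e$, define the 1-Lipschitz map $\pi_e(w)=(e^\top w,\ |w-ee^\top w|)$. By Lemma 2, the set $S_e=\operatorname{conv}\{G_{ij}e\}$ contains $a_je\pm b_jz$ for every $j$ and every unit $z\perp e$. Hence
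$$\pi_e(w)\in\Delta\ \Longrightarrow\ w\in S_e. \tag{12}$$
Write $F(x)=A(x)+B(x)K$ and $e=x/|x|$. Since $\pi_e(F(x)e)\in\Omega(f,P)$, (12) proves (i).

For (ii), let $F_0=F(0)$. Taking limits along rays gives $\pi_e(F_0e)\in\Omega(f,P)$ for all unit $e$, so $\|F_0\|<1$. Choose $\delta>0$ such that $\Delta$ contains the closed $2\delta$-neighborhood of $\Omega(f,P)$. Define
$$\theta(x)=\min\Big\{\frac2{2+\delta},\ |x|+\frac{\|F(x)-F_0\|}{\delta}\Big\}$$
and, for $x\ne0$,
$$w(x)=F_0e+\frac{(F(x)-F_0)e}{\theta(x)} .$$
If the second term attains the minimum, then $|w(x)-F_0e|\le\delta$. Otherwise, $|w(x)-F(x)e|=\frac\delta2|(F(x)-F_0)e|\le\delta$. In both cases, (12) gives $w(x)\in\operatorname{int}S_e$.

It follows that
$$\eta\mapsto\ln\sum_{i,j}\exp\big(\eta^\top(G_{ij}e-w(x))\big)$$
is coercive and has a positive definite Hessian. Its unique minimizer $\eta(x)$ is continuous for $x\ne0$, by the implicit function theorem. The convex weights $\mu_{ij}(x)\propto\exp(\eta(x)^\top G_{ij}e)$ are then continuous, and stationarity gives $\sum\mu_{ij}G_{ij}e=w(x)$. Set
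$$\tilde F(x)=(1-\theta(x))F_0+\theta(x)\sum_{i,j}\mu_{ij}(x)G_{ij},\qquad\tilde F(0)=F_0 .$$
Then $\tilde F(x)x=F(x)x$. Also $\tilde F$ is continuous at the origin, because $\theta(x)\to0$.

Since $\theta\le2/(2+\delta)$, the matrices $(B(x)-\theta(x)B(0))/(1-\theta(x))$ are bounded. They lie in a simplex with vertices $B_1,\dots,B_{nm+1}$, and a single point suffices if $B$ is constant. Thus $[\tilde F(x)\ B(x)]$ lies in the convex hull of the matrices $[G_{ij}\ B(0)]$ and $[F_0\ B_l]$.

Apply the linear map $[F\ B]\mapsto[F-BK\ \ B]$, and put $\tilde A(x)=\tilde F(x)-B(x)K$. The closed-loop vertices are the $G_{ij}$ and $F_0$, all strict contractions. A Schur complement gives (2) for sufficiently small $\epsilon$. ∎

### E. Proof of Theorem 3

Consider the Gaussian process $\sum g_{ljk}y_lx_jx'_k$ on triples of unit vectors. For $a_1,a_2,a_3\in[-1,1]$ we have $1-a_1a_2a_3\le\sum_i(1-a_i)$. Its increments are therefore dominated by those of a sum of three independent linear Gaussian processes. By the Sudakov–Fernique inequality, its expected supremum is at most $3\sqrt n$. The supremum is 1-Lipschitz in $g$, so it exceeds $4\sqrt n$ with probability at most $e^{-n/2}$. Outside this event, Assumption 1 holds.

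The symmetric parts of the slices $(g_{ljk})_{j,k}$ are $n$ independent standard Gaussian vectors in a space of dimension $D=n(n+1)/2$. A $D\times n$ standard Gaussian matrix has smallest singular value at least $\sqrt D-\sqrt n-t$ with probability at least $1-2e^{-t^2/2}$ [19, Cor. 5.35]. For $t=\sqrt n$ and $n\ge100$, this value is at least $n/2$. Hence $\|T(y)\|_F^2\ge n/64$ for all unit $y$. Since $1+\ln1024<8$, (4) gives $\nu\ge n/1024$.

For large $n$, the covering (11) therefore has
$$d\ge\nu-m-2\ge cn,\qquad d\tau^2\ge(\nu-m-2)hr^2/4\ge cnhr^2 .$$
The second bound of Lemma 1 proves the lower bound.

For $u=0$ we have $|x^+|\le(1-h+h|x|)|x|$, so the open unit ball is an ROA. On $\mathcal B_r$, Corollary 1 applies with $K=0$, $P=I$, $\alpha=1-r$, $\beta=1+r$ and $\omega=r$. Since $\alpha\ge3/4$, Theorem 2(ii) gives the upper bound. ∎

### F. Proof of Theorem 4

Let $\tau_\star=\max_\Omega b/\sqrt{1-a^2}<1$. The claimed limit is $-\frac12\ln(1-\tau_\star^2)$.

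For $\tau\in(\tau_\star,1)$, the set $\Omega$ is a compact subset of the open ellipse $a^2+b^2/\tau^2<1$. It therefore lies in the interior of an admissible polygon $\Delta$ that does not depend on $n$. Theorem 2(i) and Lemma 2 bound the upper limit by $-\frac12\ln(1-\tau^2)$. Now let $\tau\downarrow\tau_\star$.

For the lower bound, assume $\tau_\star>0$ and let $(a,b)$ attain it. By the Hahn–Mazurkiewicz theorem, there is a continuous map $J$ from $[0,r]$ into the skew-symmetric matrices of norm at most one whose restriction to $[r/2,r]$ is onto. Put
$$f(x)=ax+bJ(|x|)x,$$
so that $\Omega(f,I)\subseteq\Omega$.

Take any vertex certificate for $f$. Rescaling a point of maximal Euclidean length in the unit ball of its norm gives a unit $e$ with $|G_ie|\le1$ for all $i$. Write $G_ie=a_ie+v_i$ with $v_i\perp e$, so that $a_i^2+|v_i|^2\le1$.

For each unit $z\perp e$, the curve $J$ passes through $ze^\top-ez^\top$. Hence $ae+bz\in\operatorname{conv}\{G_ie\}$. The affine function
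$$w\mapsto\sqrt{1-a^2}\,z^\top w-\tau_\star(1-a\,e^\top w)$$
vanishes at $ae+bz$, so it is nonnegative at some $G_ie$. Since $(1-aa_i)^2-(1-a^2)(1-a_i^2)=(a-a_i)^2$, this index satisfies
$$v_i^\top z\ge\tau_\star\frac{1-aa_i}{\sqrt{1-a^2}}\ge\tau_\star\sqrt{1-a_i^2}\ge\tau_\star|v_i| .$$
Also $v_i\ne0$, because $1-aa_i>0$. Lemma 1 in $e^\perp$ gives $N\ge(1-\tau_\star^2)^{-(n-2)/2}$. ∎

### G. Proof of Lemma 3

Let $\gamma$ be a standard Gaussian vector. For a fixed vector $v$, linear map $R$ and numbers $a_k\ge0$, each of the following fails with probability at most $e^{-p}$:
$$v^\top\gamma\le\sqrt{2p}\,|v|,\qquad|R\gamma|\le\|R\|_F+\sqrt{2p}\,\|R\|,$$
$$\textstyle\sum_k a_k\gamma_k^2\ge\sum_k a_k-2\sqrt{p\sum_k a_k^2}.$$
The first two are Gaussian concentration, and the third is [20, Lem. 1].

Restrict $H$ to the sum of the two subspaces, and give its target the Frobenius inner product. Let $s_1\ge s_2\ge\cdots$ be its singular values, padded with zeros. Put $\ell=16p$ and write $H=H_1+H_2$, where $H_1$ retains the leading $\ell$ singular directions. With $\varphi^2=\sum_k\min(s_k,s_\ell)^2$, the operator $H_2$ satisfies
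$$\|H_2\|_F\le\varphi,\qquad\|H_2\|\le s_\ell\le\varphi/(4\sqrt p).$$

We use six events.

- The third inequality with $a_k=\min(s_k,s_\ell)^2$ gives $\|H(x)\|_F^2\ge\varphi^2/2$, because $\sum a_k^2\le\varphi^4/(16p)$.
- Let $\Pi$ be the orthogonal projection onto the range of $H_1$. Given $\zeta$, the map $\zeta'\mapsto\Pi(\zeta\zeta'^\top)$ has rank at most $\ell$ and norm at most $|\zeta|$. Since $\|H_1(x)\|_F\le\|H(x)\|_F$, the second inequality gives
$$\zeta^\top H_1(x)\zeta'\le(4+\sqrt2)\sqrt p\,|x|\,\|H(x)\|_F .$$
- Two further applications of the second inequality bound $\|H_2(\zeta)\|_F$ and $\|H_2(\zeta')\|_F$ by $(1+\sqrt2/4)\varphi$.
- Given $\zeta$, the first inequality yields $\zeta^\top H_2(\zeta)\zeta'\le\sqrt{2p}\,|\zeta|\,\|H_2(\zeta)\|_F$. Given $\zeta'$, it yields $\zeta^\top H_2(\zeta')\zeta'\le\sqrt{2p}\,|\zeta'|\,\|H_2(\zeta')\|_F$.

On their intersection, $|\zeta|+|\zeta'|\le\sqrt2|x|$ gives
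$$\zeta^\top H_2(x)\zeta'\le(1+2\sqrt2)\sqrt p\,|x|\,\|H(x)\|_F .$$
The two constants add to $5+3\sqrt2<10$. ∎

### H. Proof of Theorem 5

*Part (i).* Let $|\cdot|_*$ be the norm of the certificate. If it is $|\cdot|_P$, put $E=\ker(B_0^\top P)$. Otherwise the feedback is $\kappa(x)=Kx$, and we put $E=\ker K$. In both cases $E$ has codimension at most $m$.

Take a nonzero $x\in E$. Choose $y$ with $y^\top x=|x|_*$ and $y^\top v\le|v|_*$ for all $v$. In the quadratic case, $y$ is proportional to $Px$. In both cases, therefore, $y^\top B_0\kappa(rx/|x|)=0$.

Let $\mu_i$ be the convex weights at $rx/|x|$, and let $\Psi_i$ be the rows of $\Phi_i$ corresponding to $\psi$. Then
$$\sum_i\mu_i\,y^\top Z_\star\Phi_ix=(1-h)y^\top x,\qquad\sum_i\mu_i\Psi_ix=\frac{r\,\psi(x)}{|x|}. \tag{13}$$
Nonexpansiveness gives $y^\top Z\Phi_ix\le y^\top x$ for all $Z\in\mathcal C$. Maximizing over $\Upsilon$ in (6), separately for each $i$, gives
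$$y^\top Z_\star\Phi_ix+\sqrt8\,h\,|y|\,|\mathbf A^{-1/2}\Phi_ix|\le y^\top x .$$
Average with the weights $\mu_i$, use (13), and divide by $h|y|$. Since $|\mathbf A^{-1/2}\Phi_ix|\ge|\Psi_ix|/2$, we obtain
$$\sum_i\mu_i|\Psi_ix|\le|x|. \tag{14}$$

Put $d=\lfloor n/2\rfloor-m$, so that $d\ge n/5$ for large $n$. Choose two $d$-dimensional subspaces of $E$, one supported on the first $\lfloor n/2\rfloor$ coordinates and one on the rest. Let $\zeta,\zeta'$ be independent standard Gaussian vectors on them, and let $x=\zeta+\zeta'$. The entries of $\psi(x)$ with one index in each half form the matrix $\zeta\zeta'^\top$. Let $H_i(x)$ be the matrix formed from the same entries of $\Psi_ix$.

Take $p=\lceil\ln(12N)\rceil$. By Lemma 3, with probability at least $1/2$,
$$\zeta^\top H_i(x)\zeta'\le10\sqrt p\,|x|\,|\Psi_ix|\qquad\forall i .$$
By Chebyshev's inequality, both $|\zeta|^2$ and $|\zeta'|^2$ lie in $[d/2,3d/2]$ with probability at least $1-16/d>1/2$. Fix an outcome with both properties. Then $|x|^2\ge d$ and $|\zeta|^2|\zeta'|^2\ge\frac3{16}|x|^4$. By (13) and (14),
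$$\frac3{16}\,r|x|^3\le\frac{r|\zeta|^2|\zeta'|^2}{|x|}=\sum_i\mu_i\,\zeta^\top H_i(x)\zeta'\le10\sqrt p\,|x|^2 .$$
Thus $p\ge cnr^2$, which proves (i).

*Part (ii).* Apply Lemma 2 in dimension $n+1$ with $\tau=2r$. The vectors $v_i=\frac12J_ie_{n+1}$ lie in $\mathbb R^n$ and have length at most $1/2$. Their convex hull contains $\mathcal B_r$, and their number is at most $Cn\,e^{12nr^2}$. Since $Q$ is affine, the matrices $Q(v_i)$ enclose $Q(x)$ on $\mathcal B_r$. For all $v$ and $x$,
$$8\,\big|\mathbf A^{-1/2}Q(v)\left[\begin{smallmatrix}x\\0\end{smallmatrix}\right]\big|^2\le\Big(\frac2{n-1}+2|v|^2\Big)|x|^2. \tag{15}$$
For $v=v_i$ and $n\ge6$, the right-hand side is at most $0.9|x|^2$.

Write $R_i=Q(v_i)\left[\begin{smallmatrix}\Gamma\\Y\end{smallmatrix}\right]$. After a Schur complement, the LMIs of [1, Thm. 4] for our data read
$$\begin{bmatrix}-\Gamma+8h^2I&Z_\star R_i\\ \ast&-\Gamma+\epsilon I+R_i^\top\mathbf A^{-1}R_i\end{bmatrix}\preceq0 .$$
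Take $\Gamma=8hI$, $Y=0$ and $\epsilon=0.8h^2$. By (15), $R_i^\top\mathbf A^{-1}R_i\preceq7.2h^2I$. The matrix above is therefore bounded above by
$$8h(1-h)\begin{bmatrix}-I&I\\I&-I\end{bmatrix}\preceq0 .$$
Since $\Gamma$ is a multiple of $I$, the certified ROA is $\mathcal B_r$.

*Part (iii).* Use (6) and (15) with $v=x$. For $n\ge17$ and $|x|\le1/4$, every $Z\in\mathcal C$ satisfies
$$|Z\phi(x,0)-(1-h)x|\le h|x|/2 .$$
Corollary 1 therefore applies to all these maps with the same parameters $P=I$, $\alpha=\omega=1/2$ and $\beta=3/2$. Theorem 2(i) gives one common certificate with at most $Cn\,e^{9nh}$ vertices. This is $O(n)$ for $h\le1/n$. ∎
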